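# Persuasive Prediction under Quantal Response: Tight Bounds on the Gap to Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

In persuasive prediction (Tang et al., 2025a), a sender issues decision-calibrated predictions and receivers act on them at face value. Against a single best-responding receiver, such a sender has exactly the power of a Bayesian persuader. To handle infinite predictor classes, the framework passes to quantal (logit) responses. We show that the equivalence does not survive this step, and we determine how badly it fails for one receiver with $m$ actions.

Suppose the sender's utility depends only on the action and is positive on $n$ actions. A perfectly smoothed-decision-calibrated predictor worth $U$ then implies a Bayesian value of at least $U^2/(U+n(1-U))$. This is tight for $m=n+2$ when the inverse temperature is unrestricted. Closing the gap takes exponentially many calibration tests. For every $\delta\in(0,1/2)$ and large $m$, there is a game with inverse temperature $O(\log(1/\delta))$ in which any $e^{c\delta^4m}$ tests, fixed independently of the data distribution, admit a predictor worth $1-\delta$ on a distribution whose Bayesian value is at most $\delta$. Finally, we require exact unbiasedness given $k$ independent responses. For $m\ge4$, the worst-case gap over all games and temperatures is then $\Theta(\min\{1,m/k\})$. It is $\Theta(\min\{1,m^2/k^2\})$ when the sender's utility depends only on the action.

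## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a signaling scheme, and a receiver interprets each signal through a shared prior. When the sender's information is a rich feature vector, neither party can learn that prior from data. Tang et al. (2025a) proposed *persuasive prediction* as a substitute. The sender announces a prediction of the outcome, and the receiver acts as though it were correct. In return, the prediction must be *decision calibrated* (Zhao et al., 2021), that is, unbiased given the action that the receiver takes.

Two of their results support this model. First, with one best-responding receiver, every perfectly decision-calibrated predictor can be turned into a signaling scheme with the same sender utility. One calibration test per action therefore restrains the sender as much as a Bayesian receiver would. Second, near-optimal predictors can be learned from infinite classes with bounded covering numbers, provided that receivers play *quantal responses* (McKelvey and Palfrey, 1995).

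**The quantal persuasion problem.** These two results concern different receivers. A quantal receiver chooses each action with probability proportional to the exponential of its scaled predicted utility. The corresponding constraint, *smoothed decision calibration*, asks for unbiasedness given this random action. The corresponding benchmark is Bayesian persuasion of a receiver who applies the same quantal rule to the true posterior mean. Any utility above that benchmark is utility that the sender would lose if the receiver knew the distribution.

It is natural to hope that one model enjoys both guarantees. *How far can a smoothed-decision-calibrated sender exceed the Bayesian benchmark? And how much calibration is needed to restore the benchmark?*

### 1.1 Our Results and Techniques

We consider one receiver with $m$ actions and inverse temperature $\eta$. Utilities lie in $[0,1]$. We call the sender *outcome-independent* if its utility depends only on the receiver's action.

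**The exact gap for smoothed decision calibration.** Suppose an outcome-independent sender values $n$ of the actions and earns $U$ from a smoothed-decision-calibrated predictor. We show that a Bayesian sender can earn
$$\Lambda_n(U):=\frac{U^2}{U+n(1-U)}.$$
For every $n$ and $U$, this is the best bound that holds for all $\eta$, already with $m=n+2$ (Theorem 3.1). In particular, three actions suffice for the value to fall from $U$ to nearly $U^2$. The cause is that the receiver's own randomization can serve as part of the sender's signal.

**No short list of tests closes the gap.** One might try to repair the definition by adding tests. For large $m$, we give a single game with $\eta=O(\log(1/\delta))$ that defeats every list of $e^{c\delta^4m}$ tests chosen independently of the distribution. On some distribution, a predictor passes all the tests and earns $1-\delta$, while every Bayesian sender earns at most $\delta$. The same game defeats any auditor who accepts calibrated predictors and uses that many samples (Theorem 4.1). Thus smoothing raises the number of tests needed from $m$ to $2^{\Omega(m)}$.

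**Recovering the Bayesian benchmark at the optimal rate.** We then require unbiasedness given $k$ independent responses to the same prediction. For $m\ge4$, the worst-case gap over all games and all $\eta$ is as follows (Theorem 5.1).

| Sender | Best response (Tang et al., 2025a) | Quantal response, degree $k$ |
|---|---|---|
| Outcome-independent | $0$ | $\Theta(\min\{1,m^2/k^2\})$ |
| General | $0$ | $\Theta(\min\{1,m/k\})$ |

For outcome-independent senders, it follows that the number of tests needed to guarantee gap $\epsilon$ lies between $(c/\epsilon)^{(m-2)/2}-1$ and $(C/\epsilon)^{(m-1)/2}$.

The obvious Bayesian simulation sends $k$ sampled responses as its signal, and its analysis gives only the square roots of these rates. We instead construct a signal whose likelihood is a degree-$k$ polynomial in the response probabilities, and from which those probabilities can be estimated with $\chi^2$ error $O(m^2/k^2)$.

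**Scope.** Our upper bounds on the gap assume that the tests hold exactly. Our lower-bound examples pass their tests exactly, so they apply at every tolerance. They are consistent with the optimization and swap-regret guarantees of Tang et al. (2025a). What they rule out is an extension of the Bayesian interpretation to the quantal model.

### 1.2 Related Work

The closest work is Tang et al. (2025a), whose Lemmas 4.1 and 4.2 give the equivalence for one best-responding receiver. They introduce the quantal version of the problem but do not compare it with a Bayesian benchmark. Jain and Perchet (2024) and Feng and Tang (2025) relate persuasion to ordinary calibration. Feng et al. (2024) study Bayesian persuasion of a quantal receiver with two actions, and show that the revelation principle fails. Our benchmark is the multi-action version of theirs. To our knowledge, the gap studied here has not been bounded before.

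Roth and Shi (2024) and Tang et al. (2025b) use quantal responses to make calibration for decision making easier. Our tests are instances of the weighted calibration of Gopalan et al. (2022). Our hierarchy follows their low-degree calibration, with polynomials in the response probabilities in place of polynomials in the prediction. Gopalan et al. (2024) show that testing multiclass calibration needs exponentially many samples, and we borrow their packing and birthday argument for the auditing statement. Their result does not bound the sender's advantage: under best response, a decision-calibrated predictor can be far from calibrated and still give no advantage.

Lower bounds from measures with matching moments are standard; see, for example, Kong and Valiant (2017). The first stage of our estimator is a Jackson-type kernel on the sphere. Kernels of resolution $m/k$ go back to Newman and Shapiro (1964), and Fang and Fawzi (2021) use related kernels for the sum-of-squares hierarchy. Such a kernel alone does not control $\chi^2$ error near the boundary of the simplex. Our second stage does so using an idea from amplitude amplification (Brassard et al., 2002).

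## 2 Model and Preliminaries

**Predictors.** A context and an outcome $(x,y)$ have joint law $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=[-1,1]^d$. A randomized predictor $f$ is a distribution over maps $h:\mathcal X\to\mathcal Y$. We write $p=h(x)$ for the prediction, where $h\sim f$ is independent of $(x,y)$. The letters $c$ and $C$ denote positive absolute constants, and asymptotic notation hides only absolute constants.

**Receiver's Behavior Model.** The receiver has actions $[m]$ and utility $v(a,y)\in[0,1]$, which is affine in $y$.

**Definition 2.1 (Quantal Response).** Given $p\in\mathcal Y$, the receiver plays action $a$ with probability
$$q_a(p)=\frac{e^{\eta v(a,p)}}{\sum_{b}e^{\eta v(b,p)}}.$$

Note that $\ln(q_b(p)/q_a(p))$ is affine in $p$.

**Sender's Objective.** The sender has utility $u(a,y)\in[0,1]$ and earns
$$U(f)=\mathbb E\Big[\sum_a u(a,y)\,q_a(p)\Big].$$
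A *game* specifies $m,d,u,v$ and $\eta$, but not $\mathcal D$.

**Calibration Tests.** We describe each calibration requirement by a family of weight functions.

**Definition 2.2 (Tests).** A test is a bounded measurable function $\phi:\mathcal Y\to\mathbb R$. A predictor *passes* a family $\Phi$ of tests if $\mathbb E[(y-p)\phi(p)]=0$ for every $\phi\in\Phi$. It is *calibrated* if $\mathbb E[y\mid p]=p$.

**Definition 2.3 (Degree-$k$ Decision Calibration).** A predictor is degree-$k$ decision calibrated if it passes the test $P(q(\cdot))$ for every polynomial $P$ of degree at most $k$.

Since $\sum_aq_a=1$, it suffices to check the $\binom{k+m-1}{m-1}$ monomials of degree exactly $k$. The condition therefore says that $p$ is unbiased given $k$ independent draws from $q(p)$. The case $k=1$ is the perfect smoothed decision calibration of Tang et al. (2025a).

**Bayesian Persuasion Benchmark.** A signaling scheme maps $x$ to a random signal $s$. The receiver knows $\mathcal D$ and the scheme, and responds to the posterior mean. The sender's optimal value is
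$$\mathrm{BayesOPT}(\mathcal D)=\sup_{\text{schemes}}\ \mathbb E\Big[\sum_au(a,y)\,q_a\big(\mathbb E[y\mid s]\big)\Big].$$
We place no restriction on the scheme. The posterior mean of any scheme is a calibrated predictor, so it passes every test. The question is how much a predictor that passes the tests can earn beyond $\mathrm{BayesOPT}(\mathcal D)$.

## 3 The Exact Gap for Smoothed Decision Calibration

We first treat the original constraint, $k=1$. Omitted proofs are in Appendix A.

**Theorem 3.1.** *Suppose $u(a,\cdot)\equiv0$ for all but at most $n$ actions. Let $f$ be degree-$1$ decision calibrated.*

1. *We have $\mathrm{BayesOPT}(\mathcal D)\ge U(f)^2/n$.*
2. *If the sender is outcome-independent, then $\mathrm{BayesOPT}(\mathcal D)\ge\Lambda_n(U(f))$.*

*The second bound is tight. Let $n\ge1$, $U\in(0,1)$ and $\epsilon>0$, and let $\eta$ be sufficiently large. There are a game with $n+2$ actions in which $u$ is the indicator of $n$ actions, a distribution $\mathcal D$, and a deterministic degree-$1$ decision-calibrated predictor $h$ such that*
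$$U(h)\ge U-\epsilon\qquad\text{and}\qquad\mathrm{BayesOPT}(\mathcal D)\le\Lambda_n(U)+\epsilon .$$

Maximizing $U-\Lambda_n(U)$ shows that the worst-case additive gap for these outcome-independent senders is exactly $n/(1+\sqrt n)^2$. This equals $1/4$ for $n=1$ and tends to $1$.

**Sending a Simulated Action.** Both inequalities come from one scheme: compute $p$, draw an action $s\sim q(p)$, and send $s$.

**Lemma 3.1.** *Let $f$ be degree-$1$ decision calibrated, and put $P_a=\mathbb E[q_a(p)]$. Under this scheme, the Bayesian receiver's response $r$ to the signal $s=a$ satisfies $r_b/r_a\le P_b/P_a$ for every $b$.*

*Proof.* Passing the test $q_a$ gives $\mathbb E[y\mid s=a]=\mathbb E[p\mid s=a]$. Log-odds are affine, so Jensen's inequality gives
$$\frac{r_b}{r_a}=\exp\mathbb E\Big[\ln\frac{q_b(p)}{q_a(p)}\,\Big|\,s=a\Big]\le\mathbb E\Big[\frac{q_b(p)}{q_a(p)}\,\Big|\,s=a\Big]=\frac{P_b}{P_a}.\qquad\square$$

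**Guarded Receivers.** All our lower bounds use the following receiver.

**Definition 3.1 (Guarded Receiver).** A guarded receiver has a weight $w>0$, a set $[n]$ of *target* actions, and two nonempty groups of *guard* actions, of sizes $m_+$ and $m_-$. Outcomes are pairs $(t,W)\in\mathbb R^n\times\mathbb R$. Target $a$ has logit $t_a$, and each guard in group $\pm$ has logit $\ln(w/(2m_\pm))\pm W$. Thus, for $a\in[n]$,
$$q_a(t,W)=\frac{e^{t_a}}{\sum_{b\le n}e^{t_b}+w\cosh W}.$$
We write $\Psi(t,W)=\sum_{a\le n}q_a(t,W)$.

This receiver fits the model after rescaling. Suppose that all coordinates in use and both offsets $\ln(w/(2m_\pm))$ lie in $[-T,T]$. Identify $(t,W)$ with $(t,W)/T\in[-1,1]^{n+1}$. For any $\eta\ge4T$, the utility $v=\frac12+\text{logit}/\eta$ is affine and lies in $[0,1]$.

Unless we say otherwise, $u$ is the indicator of the targets, so the sender earns $\Psi$. In our examples $\mathcal X$ is finite and the context determines the outcome $(t_x,W_x)$. We always use the *concealing predictor*
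$$h(x)=(t_x,0).$$
It passes a test $\phi$ exactly when
$$\mathbb E[W\phi(t,0)]=0.\tag{1}$$
When $W=0$, each guard's probability is a fixed multiple of $1-\Psi$. On this slice, therefore, degree-$k$ tests are polynomials of degree at most $k$ in $q_1,\dots,q_n$.

**Why the Value Is Squared.** Consider the tight example with one target. In a common context, $W$ is large. The predictor conceals this, and the receiver plays the target with probability $U$. A rare context with very negative $W$ cancels the bias on that event. A Bayesian sender can use the same rare context to neutralize only a $U$ fraction of the common context. On receiving that signal, the receiver randomizes again, and plays the target with probability about $U$. The Bayesian sender therefore pays the factor $U$ twice.

## 4 A Lower Bound for Arbitrary Calibration Tests

The preceding example uses a large $\eta$ and is tailored to one family of tests. Neither feature is needed for a large gap. Omitted proofs are in Appendix B.

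An *auditor* is a possibly randomized procedure that receives $h$ and i.i.d. samples from $\mathcal D$. We call it *complete* if it accepts with probability at least $0.9$ whenever $h$ is calibrated.

**Theorem 4.1.** *Let $\delta\in(0,1/2)$, let $m$ be sufficiently large in terms of $\delta$, and let $\eta\ge C\ln(1/\delta)$. There are a game with $m$ actions and an outcome-independent sender, and a deterministic predictor $h$, with the following properties. Call $\mathcal D$ bad if*
$$U(h)\ge1-\delta\qquad\text{and}\qquad\mathrm{BayesOPT}(\mathcal D)\le\delta .$$

1. *For every family of at most $e^{c\delta^4m}$ tests, there is a bad distribution on which $h$ passes the family.*
2. *For every complete auditor using at most $e^{c\delta^4m}$ samples, there is a bad distribution on which it accepts $h$ with probability at least $0.8$.*

The tests may depend on both utilities, on $\eta$ and on $h$. In particular, the gap arises even for the hypothesis class $\{h\}$.

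Our next result shows how slowly the gap decays once exponentially many tests are allowed. For a guarded receiver, let $\dim_0\Phi\le|\Phi|$ be the dimension of the span of the functions $t\mapsto\phi(t,0)$, $\phi\in\Phi$.

**Theorem 4.2.** *Let $m\ge3$ and $\eta\ge4\ln(3m)$. There is a game with an outcome-independent sender and a guarded receiver with $m-2$ targets and two guards, with the following property. For every $\Phi$ with $\dim_0\Phi\le M$, there are a distribution $\mathcal D$ and a predictor $h$ that passes $\Phi$ and satisfies*
$$U(h)-\mathrm{BayesOPT}(\mathcal D)\ge\frac{(M+1)^{-2/(m-2)}}{7200}.$$

**Hiding a Sign from the Tests.** Both proofs start from a dimension count.

**Lemma 4.1.** *Let $\dim_0\Phi\le M$ and $A>0$. Given at least $M+1$ contexts with vectors $t_x$, there are a distribution on the contexts and values $W_x\in\{-A,A\}$ for which the concealing predictor passes $\Phi$.*

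*Proof.* There is a vector $\psi$ with $\|\psi\|_1=1$ and $\sum_x\psi_x\phi(t_x,0)=0$ for all $\phi\in\Phi$. Give $x$ probability $|\psi_x|$, and give $W_x$ the sign of $\psi_x$ (either sign if $\psi_x=0$). Then (1) holds. $\square$

A Bayesian sender now faces a dilemma. A signal that favors one sign of $W$ makes the guards attractive. A signal that balances the signs must pool different vectors $t_x$. We choose these vectors far apart, so that pooling lowers the total weight $\sum_ae^{t_a}$ of the targets.

## 5 Recovering the Bayesian Benchmark

We now show that degree-$k$ decision calibration restores the benchmark, and does so with nearly the fewest tests possible for outcome-independent senders. Proofs are in Appendix C.

Let $\mathrm{Gap}(m,k)$ be the supremum of $U(f)-\mathrm{BayesOPT}(\mathcal D)$ over all games with $m$ actions, all $\mathcal D$, and all degree-$k$ decision-calibrated $f$. Both $d$ and $\eta$ are unrestricted. Let $\mathrm{Gap}_0(m,k)$ be the same supremum restricted to outcome-independent senders.

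**Theorem 5.1.** *For all $m\ge2$ and $k\ge1$,*
$$\mathrm{Gap}(m,k)\le\frac{200m}{k},\qquad\mathrm{Gap}_0(m,k)\le\Big(\frac{200m}{k}\Big)^2 .$$
*For $m\ge4$, these rates are optimal:*
$$\mathrm{Gap}(m,k)=\Theta\big(\min\{1,m/k\}\big),\qquad\mathrm{Gap}_0(m,k)=\Theta\big(\min\{1,m^2/k^2\}\big).$$

**Corollary 5.1.** *Let $m\ge3$ and $\epsilon\in(0,1)$. Let $M^*$ be the least integer such that every $m$-action game with an outcome-independent sender has a family of at most $M^*$ tests that forces $U(f)\le\mathrm{BayesOPT}(\mathcal D)+\epsilon$ for every $\mathcal D$. Then*
$$(c/\epsilon)^{(m-2)/2}-1\le M^*\le(C/\epsilon)^{(m-1)/2}.$$

**Reduction to Estimation.** A degree-$k$ decision-calibrated predictor is unbiased given any signal whose likelihood is a degree-$k$ polynomial in $q(p)$. We look for such a signal that reveals $q(p)$ accurately.

**Definition 5.1 (Polynomial Estimator).** A degree-$k$ estimator draws, for each probability vector $q\in(0,1)^m$, a signal $s$ and outputs $\hat q(s)\in\mathbb R_+^m$. The signal must have a density $L(s\mid q)$, with respect to a fixed measure, that is a polynomial of degree at most $k$ in $q$ for each $s$. Its *risk* is
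$$\sup_q\ \mathbb E\sum_a\frac{(\hat q_a-q_a)^2}{q_a}.$$

**Lemma 5.1.** *If there is a degree-$k$ estimator of risk at most $\kappa$, then $\mathrm{Gap}_0(m,k)\le\kappa$ and $\mathrm{Gap}(m,k)\le\sqrt\kappa$.*

**Improving on Sampling.** The empirical frequencies of $k$ draws from $q$ have degree $k$ and risk $(m-1)/k$. General nonnegative polynomials do quadratically better.

**Lemma 5.2.** *For all $m\ge2$ and $k\ge1$, there is a degree-$k$ estimator of risk at most $(200m/k)^2$.*

The estimator has two stages. The first locates $(\sqrt{q_a})_a$ on the unit sphere to within $O(m/k)$. This is not enough, because overestimating a tiny $q_a$ has unbounded cost. The second stage collects a random set of actions that contains almost all the mass and rarely contains an action of tiny probability. We keep the first-stage estimate only on that set.

**Optimality.** The lower bound on $\mathrm{Gap}_0$ follows from Theorem 4.2. General senders need a separate construction, in which $\eta$ depends on $m$ and $k$.

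**Lemma 5.3.** *For all $m\ge4$ and $k\ge1$, we have $\mathrm{Gap}(m,k)\ge c\min\{1,m/k\}$.*

## References

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Mathematical Programming*, 190, 2021.

Y. Feng, C.-J. Ho, and W. Tang. Rationality-robust information design: Bayesian persuasion under quantal response. In *SODA*, 2024. arXiv:2207.08253.

Y. Feng and W. Tang. Persuasive calibration. arXiv:2504.03211, 2025.

P. Gopalan, L. Hu, and G. N. Rothblum. On computationally efficient multi-class calibration. In *COLT*, 2024. arXiv:2402.07821.

P. Gopalan, M. P. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. In *COLT*, 2022.

A. Jain and V. Perchet. Calibrated forecasting and persuasion. arXiv:2406.15680, 2024.

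E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2017.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1), 1995.

D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.

A. Roth and M. Shi. Forecasting for swap regret for all downstream agents. In *EC*, 2024.

J. Tang, J. Zhang, F. Fang, and Z. S. Wu. Persuasive prediction via decision calibration. arXiv:2505.16141, 2025a.

J. Tang, J. Wu, Z. S. Wu, and J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615, 2025b.

S. Zhao, M. P. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. In *NeurIPS*, 2021.

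## A Missing Proofs in Section 3

Throughout the appendices, a bar denotes a posterior mean given the Bayesian sender's signal.

**Proof of Theorem 3.1, parts 1 and 2.** Use the scheme of Lemma 3.1. Summing the inequality of that lemma over $b$ shows that the receiver plays $a$ with probability at least $P_a$ after signal $a$. Put $U_a=\mathbb E[u(a,y)q_a(p)]\le P_a$. At most $n$ of these numbers are nonzero. The sender therefore earns at least
$$\sum_aU_aP_a\ge\sum_aU_a^2\ge U(f)^2/n.$$

For part 2, fix a set $A$ of at most $n$ actions. After a signal $a\in A$, Lemma 3.1 gives
$$r(A)\ge\frac{r_a}{r_a+r(A^c)}\ge\frac{P_a}{P_a+1-P(A)}.$$
By Cauchy–Schwarz, the receiver plays in $A$ with probability at least
$$\sum_{a\in A}\frac{P_a^2}{P_a+1-P(A)}\ge\frac{P(A)^2}{P(A)+n(1-P(A))}=\Lambda_n(P(A)).$$
Apply this to $A_\theta=\{a:u(a)>\theta\}$ and integrate over $\theta\in[0,1]$. The function $\Lambda_n$ is convex, being a square divided by a positive affine function. Since $\int_0^1P(A_\theta)\,d\theta=U(f)$, Jensen's inequality finishes the proof. $\square$

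**Proof of Theorem 3.1, tightness.** Take a guarded receiver with $n$ targets, two guards and $w=n(1-U)/U$. Then $\Psi(0,0)=U$ and $\Lambda_n(U)=U/(1+w)$. Fix $\zeta\in(0,1/3)$. We will choose a large $B$, then a small $\rho$ and a large $A$, and finally a large $B'\ge B$.

*The distribution.* There are rare contexts $1,\dots,n+1$, each of probability $\rho$. The common context $0$ has probability $\rho_0=1-(n+1)\rho$. Set $t_0=0$. For rare $x$, let coordinate $a$ of $t_x$ be $B$ if $a=x$, and $-B'$ otherwise.

Let $Q(t)=(q_1,\dots,q_n,1-\Psi)$, evaluated at $(t,0)$. For rare $x$, the vector $Q(t_x)$ tends to the $x$-th unit vector as $B\to\infty$, uniformly in $B'\ge B$. Also $Q(0)=(U/n,\dots,U/n,1-U)$. So for large $B$ and every $B'\ge B$, there are coefficients with
$$Q(0)=\sum_{x=1}^{n+1}c_xQ(t_x),\qquad c_x>0,\qquad\sum_xc_x=1,\qquad\sum_{a\le n}c_a\le U+\zeta .$$
Set $W_0=A$, and set $W_x=-A\rho_0c_x/\rho$ for rare $x$. Then $\mathbb E[WQ(t)]=0$. By (1), the concealing predictor is degree-$1$ decision calibrated.

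Choose $\rho$, $A$ and $B'$ so that
$$(n+1+B)\sqrt\rho\le\zeta,\qquad\frac{ne^\zeta}{w\cosh(A\zeta)}\le\zeta,\qquad\frac{ne^{\zeta-B'\rho\zeta}}{w}\le\zeta .$$
In particular, $U(h)\ge\rho_0U\ge U-\zeta$.

*The Bayesian value.* Fix a scheme, and let $\mu$ be the posterior on contexts. For rare $x$, put $\lambda_x=\mu_x/\rho$, so that $\mathbb E\lambda_x=1$. By Markov's inequality, signals with $1-\mu_0>\sqrt\rho$ have probability at most $\zeta$. Consider any other signal. It has $\mu_0\ge1-\zeta$ and $\bar t_a\le\zeta$ for every target $a$.

If $\sum_xc_x\lambda_x\le1-2\zeta$, then
$$\bar W=A\Big(\mu_0-\rho_0\sum_xc_x\lambda_x\Big)\ge A\zeta,$$
and hence $\Psi(\bar t,\bar W)\le\zeta$.

Suppose instead that $\sum_xc_x\lambda_x>1-2\zeta$. Call a rare context *present* if $\lambda_x\ge\zeta$. At least one is present. If $x$ is present, every target $a\ne x$ has $\bar t_a\le\zeta-B'\rho\zeta$, so these targets have total weight at most $\zeta w$. Thus $\Psi(\bar t,\bar W)\le\zeta$ unless exactly one context $a$ is present and $a\le n$. In that last case,
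$$c_a\lambda_a\ge1-3\zeta\qquad\text{and}\qquad\Psi(\bar t,\bar W)\le\frac{e^\zeta}{e^\zeta+w}+\zeta .$$
Markov's inequality for $\sum_{a\le n}c_a\lambda_a$ bounds the probability of this case by $(U+\zeta)/(1-3\zeta)$. Therefore
$$\mathrm{BayesOPT}(\mathcal D)\le2\zeta+\frac{U+\zeta}{1-3\zeta}\cdot\frac{e^\zeta}{e^\zeta+w}.$$
The right side tends to $U/(1+w)$ as $\zeta\to0$. $\square$

## B Missing Proofs in Section 4

**Proof of Theorem 4.1.** Take a guarded receiver with
$$n=\lfloor m/3\rfloor,\quad m_+=n,\quad m_-=m-2n,\quad w=\frac{\delta\beta n}{2},\quad\text{where }\beta=\frac{\delta^2}{18}.$$
Put $T=16\ln(1/\beta)$. Both guard offsets are at most $\ln(8/(\delta\beta))\le T$ in absolute value, so any $\eta\ge4T$ is admissible.

*The contexts.* Let $K=\lfloor e^{\beta^2n/6}\rfloor$. For large $n$, there are sets $S_1,\dots,S_K\subseteq[n]$ with
$$|S_x|\ge\beta n/2,\qquad|S_x\cap S_{x'}|\le2\beta^2n\quad(x\ne x').$$
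Indeed, put each element in each set independently with probability $\beta$. By Chernoff's bounds, the failure probability is at most $Ke^{-\beta n/8}+\frac12K^2e^{-\beta^2n/3}<1$.

Let $\mathcal X=[K]$, and let $t_x$ equal $0$ on $S_x$ and $-T$ elsewhere. This fixes the concealing predictor $h$.

*Every choice of signs is bad.* Take any distribution on $[K]$ and any values $W_x\in\{-T,T\}$. First,
$$U(h)\ge\frac{\beta n/2}{\beta n/2+w}=\frac1{1+\delta}\ge1-\delta .$$

Now fix a signal of a Bayesian sender. If one sign of $W$ has posterior probability below $1/4$, then $|\bar W|\ge T/2$, and
$$\Psi(\bar t,\bar W)\le\frac{n}{w\cosh(T/2)}\le\frac{4\beta^7}{\delta}\le\delta .$$

Otherwise, let $J$ be the set of targets $a$ with $\Pr[a\notin S_x\mid s]\le1/8$. Given $s$ and either sign, each $a\in J$ lies in $S_x$ with probability at least $1/2$. Draw one context from the posterior conditioned on each sign, independently. The two contexts are distinct, and their sets have expected intersection at least $|J|/4$. Hence $|J|\le8\beta^2n$.

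Every target has $e^{\bar t_a}\le1$, and each $a\notin J$ has $e^{\bar t_a}\le e^{-T/8}=\beta^2$. Thus
$$\Psi(\bar t,\bar W)\le9\beta^2n/w=\delta .$$
So $\mathrm{BayesOPT}(\mathcal D)\le\delta$.

*Tests.* For small $c$ and large $m$, we have $K\ge5e^{2c\delta^4m}$. Part 1 follows from Lemma 4.1.

*Auditors.* Let $\mathcal D_0$ draw $x$ uniformly and draw $W=\pm T$ by an independent fair coin. Then $h$ is calibrated under $\mathcal D_0$. For $\varepsilon\in\{\pm1\}^K$, let $\mathcal D_\varepsilon$ draw $x$ uniformly and set $W=T\varepsilon_x$. Every $\mathcal D_\varepsilon$ is bad.

If $\varepsilon$ is uniformly random, then $N$ samples from $\mathcal D_\varepsilon$ have the same law as $N$ samples from $\mathcal D_0$ on the event that no context repeats. For $N\le e^{c\delta^4m}$, a repeat has probability at most $N^2/(2K)\le0.1$. Some $\varepsilon$ therefore gives acceptance probability at least $0.8$. $\square$

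We will use the following fact twice. Suppose a random vector $z$ takes values at distance at least $D$ from each other on two disjoint events of probabilities $\mu_+$ and $\mu_-$. With $z'$ an independent copy,
$$\mathbb E\|z-\mathbb Ez\|_2^2=\tfrac12\mathbb E\|z-z'\|_2^2\ge\mu_+\mu_-D^2.\tag{2}$$

**Proof of Theorem 4.2.** Take $n=m-2$ and $w=6n$. We use outcomes with $t\in[-1,1]^n$ and $|W|\le1$, so we may rescale with $T=\ln(3n)$. Put $Z(t)=\frac1n\sum_ae^{t_a}\in[1/e,e]$. Then $\Psi(t,W)=Z/(Z+6\cosh W)$.

*Two curvature estimates.* Since $\cosh W-1\ge W^2/2$,
$$\Psi(t,0)-\Psi(t,W)=\frac{6Z(\cosh W-1)}{(Z+6)(Z+6\cosh W)}\ge\frac{3W^2/e}{(e+6)(e+6\cosh1)}\ge\frac{W^2}{100}.\tag{3}$$

For $\xi\in\mathbb R^n$, put $H=\frac1n\sum_ae^{t_a}\xi_a^2\ge\|\xi\|_2^2/(en)$. Cauchy–Schwarz gives $\langle\nabla Z,\xi\rangle^2\le ZH$. Hence
$$\xi^\top\nabla_t^2\Psi(t,0)\,\xi=\frac{6H}{(Z+6)^2}-\frac{12\langle\nabla Z,\xi\rangle^2}{(Z+6)^3}\ge\frac{6(6-e)H}{(e+6)^3}\ge\frac{\|\xi\|_2^2}{100n}.\tag{4}$$

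*The distribution.* Let $\Delta=\frac13(M+1)^{-1/n}$. A Euclidean ball of radius $\Delta\sqrt n$ has volume at most $(\sqrt{2\pi e}\,\Delta)^n<2^n/(M+1)$. We can therefore greedily choose $M+1$ points $t_x\in[-1,1]^n$ at pairwise distance at least $\Delta\sqrt n$. Apply Lemma 4.1 with $A=1$.

*The Bayesian value.* Given any signal, the posterior probabilities of the two signs have product $(1-\bar W^2)/4$. By (3), (4) and then (2),
$$\begin{aligned}\mathbb E[\Psi(t,0)\mid s]-\Psi(\bar t,\bar W)&\ge\frac{\mathbb E[\|t-\bar t\|_2^2\mid s]}{200n}+\frac{\bar W^2}{100}\\&\ge\frac{(1-\bar W^2)\Delta^2}{800}+\frac{\bar W^2}{100}\ \ge\ \frac{\Delta^2}{800}.\end{aligned}$$
Taking expectations proves the theorem. $\square$

## C Missing Proofs in Section 5

### C.1 The Upper Bound

**Proof of Lemma 5.1.** Let $f$ be degree-$k$ decision calibrated, and write $q=q(p)$. The Bayesian sender computes $p$ and sends $s\sim L(\cdot\mid q)$. Each function $L(s\mid q(\cdot))$ is a degree-$k$ test, so $\mathbb E[y\mid s]=\mathbb E[p\mid s]$ almost surely. Since log-odds are affine, the receiver's response is
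$$r_a=G_a/G,\qquad\text{where }G_a=\exp\mathbb E[\ln q_a\mid s]\text{ and }G=\sum_aG_a.$$

The inequalities between the arithmetic, geometric and harmonic means give
$$\mathbb E[q_a\mid s]\ge G_a\ge\frac1{\mathbb E[1/q_a\mid s]}\ge2\hat q_a-\hat q_a^2\,\mathbb E[1/q_a\mid s].$$
Consequently,
$$0\le1-G=\sum_a\big(\mathbb E[q_a\mid s]-G_a\big)\le\mathbb E\Big[\sum_a\frac{(\hat q_a-q_a)^2}{q_a}\,\Big|\,s\Big].$$
Thus $\mathbb E[1-G]\le\kappa$ and $r_a\ge G_a$.

For an outcome-independent sender, the conditional loss relative to $f$ is
$$\sum_au(a)\big(\mathbb E[q_a\mid s]-r_a\big)\le\sum_a\big(\mathbb E[q_a\mid s]-G_a\big)=1-G.$$
This proves the first claim.

For a general sender, the loss is at most the expected total variation distance $\mathbb E[\mathrm{TV}(q,r)]$. Cauchy–Schwarz gives $\mathrm{TV}(q,r)^2\le1-(\sum_a\sqrt{q_ar_a})^2$. By Jensen's inequality,
$$\mathbb E\Big[\sum_a\sqrt{q_ar_a}\,\Big|\,s\Big]\ge\sum_a\sqrt{G_ar_a}=\sqrt G.$$
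Hence $\mathbb E[\mathrm{TV}(q,r)^2]\le\mathbb E[1-G]\le\kappa$, which proves the second claim. $\square$

**Proof of Lemma 5.2.** Let $j=\lfloor k/(4m)\rfloor+1$ and $\tau=1/(mj^2)$. The normalized Fejér kernel
$$F(\sin^2\theta)=\frac{\sin^2j\theta}{j^2\sin^2\theta}=\frac1{j^2}\sum_{l,l'=1}^j\cos\big(2(l-l')\theta\big)$$
defines a polynomial $F$ of degree $j-1$ with $F(0)=1$. For $R\in[0,1]$,
$$0\le F(R)\le1,\qquad RF(R)\le1/j^2,\qquad1-F(R)\le j^2R/3.\tag{5}$$
The last bound holds because $1-\cos2l\theta\le2l^2\sin^2\theta$ and the average of $(l-l')^2$ is $(j^2-1)/6$.

*Stage 1: locating $q$.* Let $\omega=(\sqrt{q_a})_a$. Draw $z$ from the unit sphere of $\mathbb R^m$ with density proportional to $F(R)^{2m}$, where $R=1-\langle\omega,z\rangle^2$. By rotation invariance, the normalizing constant does not depend on $q$.

We retain only $(|z_a|)_a$. Its density is a constant multiple of
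$$\sum_{\varepsilon\in\{\pm1\}^m}F\Big(1-\Big(\sum_a\varepsilon_a\omega_a|z_a|\Big)^2\Big)^{2m}.$$
This polynomial in $\omega$ is even in each coordinate. It is therefore a polynomial in $q$ of degree at most $2m(j-1)$.

We next bound the moments of $R$. Under the uniform measure $\Pr_0$, the variable $R$ has law $\mathrm{Beta}(\alpha,1/2)$ with $\alpha=(m-1)/2$. For $0<\rho\le1$,
$$\frac{\Pr_0[R\le\rho]}{\rho^\alpha}=\frac1{\mathrm B(\alpha,1/2)}\int_0^1v^{\alpha-1}(1-\rho v)^{-1/2}\,dv.$$
The right side increases in $\rho$, equals $1$ at $\rho=1$, and is at least $1/(\pi\alpha)\ge2^{-m}$.

By (5), $F\ge2/3$ on $[0,1/j^2]$. The normalizing constant is thus at least $(2/9)^mj^{-2\alpha}$. Using $F(R)\le1/(j^2R)$, for each integer $l\ge2$ we get
$$\Pr[2^l<j^2R\le2^{l+1}]\le(9/2)^m\,2^{-2ml}\,2^{(l+1)m/2}\le2^{-3m(l-2)/2}\le8^{2-l}.$$
It follows that
$$\mathbb E(j^2R)^2\le16+\sum_{l\ge2}4^{l+1}8^{2-l}=144,\qquad\mathbb E[j^2R]\le12.$$

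Write $z=\pm(\sqrt{1-R}\,\omega+\sqrt R\,\xi)$. Here $\xi$ is uniform on the unit sphere of $\omega^\perp$ and independent of $R$. Its coordinates satisfy
$$\mathbb E\xi_a^2\le\frac1{m-1}\le\frac2m,\qquad\mathbb E\xi_a^4\le\frac3{m^2-1}\le\frac4{m^2}.$$
Since $z_a^2-q_a=-Rq_a+2\sqrt{R(1-R)q_a}\,\xi_a+R\xi_a^2$, we obtain
$$\mathbb E(z_a^2-q_a)^2\le3\big(144q_a^2/j^4+96\tau q_a+576\tau^2\big).$$
Dividing by $\max\{q_a,\tau\}$ and summing gives
$$\sum_a\frac{\mathbb E(z_a^2-q_a)^2}{\max\{q_a,\tau\}}\le\frac{2448}{j^2}.\tag{6}$$

*Stage 2: collecting actions.* Independently of Stage 1, start with $S=\emptyset$ and run $2m$ rounds. In round $i$, let $R_i=\sum_{a\notin S}q_a$. With probability $F(R_i)$, stay idle. Otherwise, add one action $a\notin S$, chosen with probability $q_a/R_i$.

The function $(1-F(R))/R$ is a polynomial. So every transition probability is a polynomial in $q$ of degree at most $j-1$. The law of the final set $S$ therefore has degree at most $2m(j-1)$.

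By (5), each round adds $a$ with probability at most $j^2q_a/3$. Hence
$$\Pr[a\in S]\le\min\{1,q_a/\tau\}.\tag{7}$$
At least $m$ rounds are idle, and every $R_i$ is at least the final uncollected mass. Therefore
$$\mathbb E\sum_{a\notin S}q_a\le\frac1m\sum_{i=1}^{2m}\mathbb E\big[R_i\mathbf 1\{\text{round }i\text{ is idle}\}\big]=\frac1m\sum_{i=1}^{2m}\mathbb E[R_iF(R_i)]\le\frac2{j^2}.\tag{8}$$

*The estimator.* The signal is $((|z_a|)_a,S)$, and the estimate is $\hat q_a=z_a^2\mathbf 1\{a\in S\}$. The degree is at most $4m(j-1)\le k$. By independence and (6)–(8),
$$\mathbb E\sum_a\frac{(\hat q_a-q_a)^2}{q_a}=\sum_a\Pr[a\in S]\frac{\mathbb E(z_a^2-q_a)^2}{q_a}+\mathbb E\sum_{a\notin S}q_a\le\frac{2450}{j^2}.$$
Since $j>k/(4m)$, this is at most $(200m/k)^2$. $\square$

### C.2 The Lower Bound

**Proof of Lemma 5.3.** Let $\nu=\lfloor(m-2)/2\rfloor\ge m/5$. Take a guarded receiver with $n=2\nu$ targets, $m-n$ guards and $w=n$. The sender earns $\mathbf 1\{t_a>0\}$ from target $a$ and $1/2$ from every guard. Put
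$$\sigma=\sigma_0\min\{1,\nu/k\},\qquad\ell=\lfloor\nu/50\rfloor,$$
where $\sigma_0$ is a small absolute constant.

Extend each $z\in\{\pm1\}^\nu$ to $n$ coordinates by $z_{\nu+a}=-z_a$. For $|\theta|\le1/2$, let $t(z,\theta)_a=\ln(1+\theta z_a)$. Then
$$q_a(t(z,\theta),0)=\frac{1+\theta z_a}{2n}.$$
At these predictions, a degree-$k$ test therefore equals $P(\theta z)$ for some polynomial $P$ of degree at most $k$ in the first $\nu$ coordinates.

*Step 1: cancelling the low degrees.* By Hoeffding's inequality and greedy selection, there is a code in $\{\pm1\}^\nu$ of size at least $e^{\nu/8}$ and Hamming distance at least $\nu/4$. Distinct extended codewords satisfy $\|z-z'\|_2^2\ge n$.

By the entropy bound for binomial sums, polynomials of degree at most $\ell$ on $\{\pm1\}^\nu$ form a space of dimension $\sum_{i\le\ell}\binom\nu i\le e^{\nu/10}$. So some function $\psi$ on the code has $\|\psi\|_1=1$ and is orthogonal to all of them.

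*Step 2: the high degrees are small.* We use Bernstein's classical growth inequality. A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded, at every $\zeta\in\mathbb C$, by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^k$. This is at most $e^{k|\zeta|}$.

Let $g(\theta)=\sum_ig_i\theta^i$ have degree at most $k$ and be bounded by $1$ on $[-1/2,1/2]$. Then $|g(\zeta)|\le e^{2k|\zeta|}$. For $i\ge1$, Cauchy's estimate at radius $i/(2k)$ gives $|g_i|\le(2ek/i)^i$. Every $i>\ell$ exceeds $\nu/50$, so for small $\sigma_0$,
$$\Big|\sum_{i>\ell}g_i\sigma^i\Big|\le\sum_{i\ge1}(100e\sigma_0)^i\le\frac1{16}.$$

On this finite-dimensional space with the supremum norm, the dual unit ball is the convex hull of the signed point evaluations. Hence there are $\theta_1,\dots,\theta_I\in[-1/2,1/2]$ and coefficients with $\sum_b|c_b|\le1/16$ such that, for every $g$ of degree at most $k$,
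$$g(\sigma)-\sum_{b=1}^Ic_b\,g(\theta_b)=\sum_{i\le\ell}g_i\sigma^i.\tag{9}$$

*Step 3: the distribution.* For each $z$ with $\psi(z)\ne0$, create the following contexts.

- A common context of probability $(1-\sigma^2)|\psi(z)|$, with $t=t(z,\sigma)$ and $W=\operatorname{sign}\psi(z)$.
- For each $b\in[I]$, a rare context of probability $\sigma^2|\psi(z)|/I$, with $t=t(z,\theta_b)$ and $W=-(1-\sigma^2)Ic_b\operatorname{sign}\psi(z)/\sigma^2$.

Let $P_i$ be the homogeneous parts of a test polynomial $P$. Applying (9) to $g(\theta)=P(\theta z)$ shows that the left side of (1) equals
$$(1-\sigma^2)\sum_{i\le\ell}\sigma^i\sum_z\psi(z)P_i(z)=0.$$
So the concealing predictor is degree-$k$ decision calibrated. In each common context it earns $\frac12+\frac12\sum_{a\le n}z_aq_a=\frac12+\frac\sigma4$. Thus
$$U(h)\ge\frac12+\frac\sigma4-\sigma^2.\tag{10}$$
Also, $\Pr[\text{rare}]=\sigma^2$ and $\mathbb E[|W|\mathbf 1\{\text{rare}\}]\le1/16$.

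*Step 4: the Bayesian value.* Fix a signal, and let $\mu_r$ be the posterior probability of a rare context. In every context, $t_a=\sigma z_a+O(\sigma^2+\mathbf 1\{\text{rare}\})$ and $|t_a|\le\ln2$. Therefore
$$e^{\bar t_a}=1+\sigma\bar z_a+O(\sigma^2+\mu_r).$$
Since $\sum_{a\le n}\bar z_a=0$, the sender's conditional utility is at most
$$\frac12+\frac12\cdot\frac{\sum_a\bar z_ae^{\bar t_a}}{\sum_ae^{\bar t_a}+n\cosh\bar W}+\mu_r=\frac12+\frac\sigma4\,\Gamma+O(\sigma^2+\mu_r),\tag{11}$$
where
$$\Gamma=\frac{\|\bar z\|_2^2}{n}\cdot\frac2{1+\cosh\bar W}\le1 .$$

By Markov's inequality, with probability at least $3/4-10\sigma^2\ge1/2$ the signal satisfies both $\mathbb E[|W|\mathbf 1\{\text{rare}\}\mid s]\le1/4$ and $\mu_r\le1/10$. For such a signal, let $\mu_\pm$ be the posterior probability of a common context with $W=\pm1$.

- If $|\mu_+-\mu_-|\ge1/2$, then $|\bar W|\ge1/4$, so $\Gamma\le64/65$.
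- Otherwise $\mu_+,\mu_-\ge1/5$. By (2), $1-\|\bar z\|_2^2/n\ge1/25$, so $\Gamma\le24/25$.

Hence $\mathbb E\Gamma\le1-1/130$. Comparing (10) with the expectation of (11) gives
$$U(h)-\mathrm{BayesOPT}(\mathcal D)\ge\frac\sigma{520}-O(\sigma^2).$$
For small $\sigma_0$, this is at least $\sigma/1000$. $\square$

The sender's utility in this example can be made affine in the outcome. Append the indicators $\mathbf 1\{t_a>0\}$ as coordinates that the receiver ignores and that $h$ reports truthfully.

**Proof of Theorem 5.1.** The upper bounds follow from Lemmas 5.1 and 5.2, together with the trivial bound of $1$. Lemma 5.3 gives the lower bound on $\mathrm{Gap}$.

For $\mathrm{Gap}_0$, use the game of Theorem 4.2 and put $n=m-2$. On the slice $W=0$, degree-$k$ tests are polynomials in $n$ variables. Hence $\dim_0\Phi\le\binom{n+k}{n}\le(e(1+k/n))^n$, and
$$\mathrm{Gap}_0(m,k)\ge\frac{1}{7200\,(2e)^2(1+k/n)^2}=\Omega\big(\min\{1,m^2/k^2\}\big).\qquad\square$$

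**Proof of Corollary 5.1.** Theorem 4.2 gives $M^*+1\ge(7200\epsilon)^{-(m-2)/2}$. For the upper bound, take $k=\lceil200m/\sqrt\epsilon\,\rceil$ in Theorem 5.1. The number of monomial tests is
$$\binom{k+m-1}{m-1}\le\Big(e\Big(1+\frac k{m-1}\Big)\Big)^{m-1}\le(C/\epsilon)^{(m-1)/2}.\qquad\square$$
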